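# A penalty-function-free method of optimal complexity for convex programming with derivatives of any order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations are needed to solve a smooth convex program when no penalty parameter is available. The objective and the constraints have $L$-Lipschitz $p$th derivatives. They are evaluated, with their derivatives up to order $p$, on a known convex set of radius $R$. Let $N=(LR^{p+1}/\varepsilon)^{2/(3p+1)}$, the optimal count without constraints. For every fixed $p\ge1$ we give a deterministic method that reduces the objective excess and the constraint violation to $\varepsilon$ in $O(N(\log N)^{2p/(3p+1)})$ evaluations. It needs feasibility but no constraint qualification. We prove that no method does better, even with randomization, when the numbers of variables and constraints are unrestricted. If an exact penalty parameter $\Lambda$ is known, then for large $N$ and $\Lambda$ both bounds hold with $\log N$ replaced by $\min\{\log N,\log\log\log\Lambda\}$. In particular, the optimal penalty-free complexity with exact Hessians is $\Theta(\varepsilon^{-2/7}\log^{4/7}(1/\varepsilon))$. Arithmetic and storage are not counted.

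*MSC:* 90C25, 90C60, 65K05

*Keywords:* Penalty-free methods; Convex programming; Higher-order methods; Oracle complexity; Randomized lower bounds

## 1. Introduction

The subject of this paper is the convex program

$$
(\mathrm P)\qquad f^*=\min\{f(x):\ c_i(x)\le 0,\ i=1,\dots,m,\ x\in X\},
$$

where $X\subset\mathbb R^n$ is a known closed convex set of radius $R$. The functions $f,c_1,\dots,c_m$ are convex and have $L$-Lipschitz $p$th derivatives. The constraint violation is $h(x)=\max\{0,c_1(x),\dots,c_m(x)\}$. A point $x\in X$ is an *$\varepsilon$-solution* if $f(x)\le f^*+\varepsilon$ and $h(x)\le\varepsilon$. One *evaluation* returns all the functions and their derivatives up to order $p$ at one point of $X$. Quasi-Newton SQP methods correspond to $p=1$, and SQP methods with exact Hessians to $p=2$.

Classical SQP methods weigh $f$ against $h$ with a penalty parameter, which is hard to choose. Fletcher and Leyffer [8] replaced it by a filter. Ulbrich and Ulbrich [17], Xue, Shen and Pu [20] and Gould and Toint [10] dispensed with both devices. The method of [20] treats $f$ and $h$ as two objectives and keeps $h$ under control with a slowly decreasing sequence $b_j=b_0/(j+1)$. These works show that convergence does not require a penalty parameter. They do not say how many evaluations it costs to do without one.

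For convex problems there is an exact benchmark. Without constraints, the optimal deterministic count is of order

$$
N=(LR^{p+1}/\varepsilon)^{2/(3p+1)},
$$

see [2,4,12,14]. Garg et al. [9] extended the lower bound to randomized methods, up to a logarithmic factor.

With constraints and $p=1$, Zhang and Lan [22] obtain the order $\varepsilon^{-1/2}$ with a constant that grows with the optimal multiplier. Root-finding on the optimal value [6], [15, Section 2.3], [18,21] replaces this dependence by a logarithmic factor. No such factor is needed if $f^*$ is known [6]. The lower bounds in [21] are inherited from the unconstrained case and leave this gap open. Higher-order methods for (P) were developed by Doikov and Nesterov [7].

We settle the question for every order $p$, and for randomized as well as deterministic methods. Suppose $f+\Lambda h$ is known to be an exact penalty function, where $\Lambda=\infty$ means that nothing is known. For large $N$ and $\Lambda$, and unrestricted $n$ and $m$, the worst-case number of evaluations is

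$$
\Theta\Big(N\,\min\{\log N,\ \log\log\log\Lambda\}^{2p/(3p+1)}\Big). \tag{1}
$$

The upper bound is deterministic. It keeps one point for each term of a decreasing sequence $b_j$, which for $p=1$ is the harmonic sequence of [20]. The lower bound uses a random problem drawn before the method starts. Most pieces of its nonlinear constraint can be switched off at the solution, but a method cannot cheaply tell which ones. The smoothing of this constraint must lose no logarithmic factor at any order, and we prove a lemma for this purpose.

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $p$. Norms are Euclidean unless marked otherwise, $a_+=\max\{a,0\}$, and

$$
\beta=\frac{3p+1}{p+1}\in[2,3),\qquad \alpha=1-\frac1\beta=\frac{2p}{3p+1}.
$$

Section 2 describes the method. Section 3 proves the upper bound in (1), and Section 4 the lower bound. Section 5 compares special cases.

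## 2. Algorithm

After scaling we may take $L=R=1$ and $0\in X\subset\{\|x\|\le1\}$. For a radius $\rho>0$ and $j\ge1$, put

$$
\tau_j=\frac{p+1}{j+p},\qquad b_j=6(p+1)\rho^{p+1}\tau_j^{\,p}. \tag{2}
$$

We call $x\in X$ a *$(j,t)$-point* if $f(x)\le t+b_j$ and $h(x)\le b_j$. Every point of $X$ counts as a $(0,t)$-point. The aim is a $(j,t)$-point with $j$ large and with *level* $t\le f^*$.

For $\varphi\in\{f,c_1,\dots,c_m\}$, let $\hat\varphi$ be the Taylor polynomial of degree $p$ at a point $y$, plus $\frac{p}{(p+1)!}\|\cdot-y\|^{p+1}$. Nesterov [16] showed that if $\varphi$ is convex with 1-Lipschitz $p$th derivative, then $\hat\varphi$ is convex and $\hat\varphi\ge\varphi$. The basic operation uses two evaluations.

**Procedure STEP$(x,j,z)$**, for $x,z\in X$.

1. Put $V=\{v\in X:\|v-z\|\le\rho\}$ and $Y=(1-\tau_j)x+\tau_jV$. Form the models $\hat\varphi$ at $y=(1-\tau_j)x+\tau_jz$.
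2. Let $x^+$ minimize $\hat f$ over $Y$ subject to $\hat c_i\le b_j$ for all $i$. If these constraints are inconsistent, let $x^+$ minimize $\max_i\hat c_i$ over $Y$.
3. Record the linearizations $\ell_\varphi$ of all the functions at $x^+$. Return $x^+$ and
$$
\xi=\min\{\ell_f(v):\ v\in V,\ \ell_{c_i}(v)\le0\ \text{for all } i\},\qquad \min\emptyset=+\infty. \tag{3}
$$

For $-\infty<t\le+\infty$, let $S(t)$ be the closure of the set of $v\in X$ such that $\ell_f(v)<t$ and $\ell_{c_i}(v)\le0$ for all recorded linearizations. Put $S(-\infty)=\emptyset$. By convexity,

$$
S(t)=\emptyset\quad\Longrightarrow\quad t\le f^*. \tag{4}
$$

Let $z(t)$ be the point of least norm in $S(t)$, and let $\Delta(t)=\|z(t)\|^2/\rho^2\le\rho^{-2}$. If $S(t)$ is empty, put $\Delta(t)=\infty$.

A step either improves a point or increases $\Delta$. The next rule decides where to step. It acts on numbers $\infty=D_0\ge D_1\ge\dots\ge D_l$, called *rows*. They lie in $[0,A]\cup\{\infty\}$, where $A\ge1$, and never decrease. Row $j$ is *live* if $D_j<\infty$.

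Let $\kappa$ be the least positive integer with $\kappa\ge24(1+\log_2(A+\kappa l))$. The rule keeps an integer $\phi$, initially $0$, and the slacks $\sigma_j=D_j+\kappa j-\phi$. Let $r(a,b)$ be the largest $i$ such that $[a,b]$ contains an interval $[q2^i,(q+1)2^i]$ with $q\in\mathbb Z$, and let $r(a,\infty)=\infty$. The *rank* of a live row is $r_j=r(\phi-\kappa j,D_j)$. Thus $2^{r_j}\le\sigma_j<2^{r_j+2}$.

**Algorithm A** (*Select a row and weights*).

- While $\sum_{j\text{ live}}1/\sigma_j\le\frac12$, raise $\phi$ by one.
- Let $e$ be the last live row with $r(\phi-\kappa e,D_{e-1})>r_e$.
- If $\sigma_e\le8$, put $I=\{e\}$. Otherwise let $I$ be the set of live rows before $e$.
- Return $e$ and the probability vector $w$ on $I$ with $w_j$ proportional to $1/\sigma_j$.

**Algorithm B.** Put $l=\lceil N(\ln N)^{-1/\beta}\rceil$, choose $\rho$ so that $b_l=\varepsilon$, and put $A=\max\{1,\rho^{-2}\}$. Set $x_0=0$, $t_0=-\infty$ and $t_1=\dots=t_l=+\infty$.

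**Step 1.** If $S(t_l)=\emptyset$, stop and return $x_l$.

**Step 2.** Obtain $e$ and $w$ from Algorithm A with $D_j=\Delta(t_j)$.

**Step 3.** Compute $(x^+,\xi)=\mathrm{STEP}\big(x_{e-1},e,\sum_jw_jz(t_j)\big)$.

**Step 4.** If $\max\{t_{e-1},\xi\}<t_e$, set $t_e=\max\{t_{e-1},\xi\}$ and $x_e=x^+$. Go to Step 1.

**Remark 1.** Convex models on a contracted domain appear in [7]. The second evaluation plays the same role as in [14], and projection onto accumulated cuts comes from level methods [13]. The moving barrier in Algorithm A is in the spirit of [3].

## 3. Global convergence

We use the following assumptions, in the scaling $L=R=1$.

**A1** The set $X$ is closed and convex, $0\in X\subset\{\|x\|\le1\}$, and (P) is feasible.

**A2** The functions $f,c_1,\dots,c_m$ are convex on $\mathbb R^n$ and have 1-Lipschitz $p$th derivatives.

**A3** A number $\Lambda$ is known such that $f^*\le f(x)+\Lambda h(x)$ on $X$. For $\Lambda=\infty$ this assumption is void.

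**Remark 2.** A3 holds if (P) has a Lagrange multiplier with $\ell_1$-norm at most $\Lambda$. In this section A1 and A2 are in force throughout, and A3 is used only in Theorem 2.

**Lemma 1.** *If $x$ is a $(j-1,t)$-point and STEP$(x,j,z)$ returns $\xi<\infty$, then $x^+$ is a $(j,\max\{t,\xi\})$-point.*

**Proof.** Write $\tau=\tau_j$ and $\eta=5(\tau\rho)^{p+1}$. For $j=1$, omit all terms with the factor $1-\tau$. Bernoulli's inequality gives $(1-\tau)b_{j-1}\le(1-\frac1{j+p})b_j$. Since $b_j/(j+p)=6(\tau\rho)^{p+1}$,

$$
(1-\tau)b_{j-1}+\eta<b_j. \tag{5}
$$

Let $\hat\ell_\varphi$ be the linearization of $\hat\varphi$ at $x^+$. The set $Y$ lies within distance $\tau\rho$ of $y$. Taylor's bounds for the value and the gradient therefore give, on $Y$,

$$
\hat\ell_\varphi\le\ell_\varphi+\frac{2p+3}{p!}(\tau\rho)^{p+1}\le\ell_\varphi+\eta .
$$

Let $v$ solve (3) and put $x'=(1-\tau)x+\tau v\in Y$. Since $\ell_{c_i}(x)\le c_i(x)$, we get

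$$
\hat\ell_{c_i}(x')\le(1-\tau)b_{j-1}+\eta<b_j .
$$

Hence $x'-x^+$ is a strict descent direction for every $\hat c_i$ with $\hat c_i(x^+)\ge b_j$.

If the model constraints were inconsistent, this would contradict the choice of $x^+$. So they are consistent, $h(x^+)\le b_j$, and $x'-x^+$ is a feasible direction. Optimality of $x^+$ gives

$$
f(x^+)\le\hat f(x^+)\le\hat\ell_f(x')\le(1-\tau)(t+b_{j-1})+\tau\xi+\eta .
$$

Now apply (5). □

A superscript $+$ on $S$, $\Delta$ or $D_j$ denotes the updated value.

**Lemma 2.** *Let a step use a convex combination $z=\sum_a\mu_az(t_a)$ and return $\xi$. Let $t_a'\le\min\{t_a,\xi\}$. Then there are $d_a\in[0,1+2/\rho]$ such that*

$$
\sum_a\mu_ad_a\ge1,\qquad \Delta^+(t'_a)\ge\Delta(t_a)+d_a^2 .
$$

**Proof.** If $S^+(\xi)$ is empty, take $d_a=1$. Otherwise, by (3), this convex set misses the open ball of radius $\rho$ about $z$. So some unit vector $g$ satisfies $\langle g,v-z\rangle\ge\rho$ on $S^+(\xi)$. Put

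$$
d_a=\big(1-\langle g,z(t_a)-z\rangle/\rho\big)_+ .
$$

These numbers lie in the stated range and have mean at least 1. Each $v\in S^+(t_a')$ belongs to $S(t_a)$ and satisfies $\|v-z(t_a)\|\ge\rho d_a$. The projection inequality $\|v\|^2\ge\|z(t_a)\|^2+\|v-z(t_a)\|^2$ completes the proof. □

**Lemma 3.** *While row $l$ is live, Algorithm A is well defined, $D_{e-1}>D_e$, and $\sum_{j\in I}1/\sigma_j\ge\frac18$.*

**Proof.** All slacks are at least 2 before a raise, so they are always at least 1. They are at most $Q=A+\kappa l$. Thus the ranks lie in $[0,\log_2Q]$. The first live row satisfies the condition defining $e$, so $e$ exists, and this condition implies $D_{e-1}>D_e$.

It remains to show that $\sum_{j>e}1/\sigma_j\le\frac14$, because then $\sum_{j\le e}1/\sigma_j>\frac14$. For $j>e$ we have $r_j=r(\phi-\kappa j,D_{j-1})$. Hence $r_j\ge r_{j-1}$ and $2^{r_j}>\kappa/4$. So the rows after $e$ of a given rank $i$ form an interval $a,\dots,b$.

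Suppose $\kappa(b-a)\ge2^{i+1}$. Then for some $j\in(a,b]$ the interval $[\phi-\kappa j,\phi-\kappa(j-1))$ contains a multiple $q$ of $2^{i+1}$. The dyadic interval that gives row $j-1$ its rank starts at or after $q+2^i$. Thus $D_{j-1}\ge q+2^{i+1}$ and $r(\phi-\kappa j,D_{j-1})>i$, a contradiction.

These rows therefore contribute at most $(2^{i+1}/\kappa+1)2^{-i}\le6/\kappa$. Summing over the ranks gives at most $\frac14$. □

A *move* is a call of Algorithm A followed by an update of the rows of one of two kinds:

$$
\text{a copy: } D_e^+\ge D_{e-1},\qquad\qquad \text{a cut: } \sum_{j\in I}w_j(D_j^+-D_j)\ge1 .
$$

**Lemma 4.** *After $O(A+l\log(A+l))$ moves, $D_l=\infty$.*

**Proof.** There are at most $Q=A+\kappa l$ raises, and $\kappa=O(\log(A+l))$. At most $l$ moves make a row infinite. We count the other moves.

Consider $\sum_j\ln\sigma_j$, where a term is frozen when its row becomes infinite. This sum lies in $[0,l\ln Q]$. A raise lowers it by at most $2\sum1/\sigma_j\le1$, and no update lowers it. By Lemma 3, a cut has $\sum_I(D_j^+-D_j)/\sigma_j\ge\frac18$, so it increases the sum by at least $\ln\frac98$. Hence there are $O(Q)$ cuts.

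A copy increases a rank. The number of copies is thus at most $l\log_2Q$ plus the total decrease of the ranks. A rank decreases only in a raise, and then by one. A decrease of $r_j$ from $i$ requires $\phi-\kappa j$ to be a multiple of $2^i$. Two such decreases are therefore at least $2^i$ raises apart.

Charge each of them, except the first, equally to the $2^i$ raises ending with it. At these raises $\sigma_j<5\cdot2^i$. So row $j$ charges a given raise at most $10/\sigma_j$, summed over $i$, and all rows together charge it at most 5. The total decrease is at most $l\log_2Q+5Q=O(Q)$. □

**Theorem 1.** *Suppose A1 and A2 hold and $N\ge3$. Then Algorithm B returns an $\varepsilon$-solution after $O(N(\log N)^\alpha)$ evaluations.*

**Proof.** The levels $t_j$ remain ordered. Since $D_{e-1}>D_e$, we have $t_{e-1}<t_e$, so $x_{e-1}$ has been defined. By Lemma 1, $x_j$ is a $(j,t_j)$-point whenever $t_j<\infty$.

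If $\xi\le t_{e-1}$, the iteration is a copy. Otherwise the updated levels of the rows $j\le e$ are at most $\xi$. The iteration is then a cut, by Lemma 2 and Jensen's inequality. So Lemma 4 applies. From (2) and $b_l=\varepsilon$,

$$
\rho^{-2}=O(N^\beta l^{1-\beta}). \tag{6}
$$

Both $A$ and $l\log(A+l)$ are therefore $O(N(\log N)^\alpha)$. At termination $t_l\le f^*$ by (4), so $x_l$ is an $\varepsilon$-solution. □

To use A3, we restrict the search to finitely many levels and combine them with exponential weights.

**Lemma 5.** *Let $t^1<\dots<t^J$ be given, with $J\ge2$ and $t^J>f^*$. Let $\delta>0$, and put $l=\lceil\ln J\rceil$, $k=\ln(l+2)$ and $N_\delta=\delta^{-2/(3p+1)}$. In $O(N_\delta k^\alpha+l^2k^2)$ evaluations one can find $q$ and $x\in X$ such that $f(x)\le t^q+\delta$, $h(x)\le\delta$, and either $q=1$ or $t^{q-1}\le f^*$.*

**Proof.** Put $B=\lceil N_\delta k^{-1/\beta}/l+Clk\rceil$ and choose $\rho$ so that $b_{lB}=\delta$. As in (6), $\rho^{-2}=O(klB)$, with a constant independent of $C$. So $1+2/\rho\le B$ if $C$ is a large enough constant.

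Keep indices $1=q_0\le q_1\le\dots\le q_l$, with $q_j=J+1$ initially for $j\ge1$. When $q_j\le J$, also keep a $(jB,t^{q_j})$-point $x_j$. Apply Algorithm A to

$$
D_j=4\ln(J/Z_j),\qquad Z_j=\sum_{a<q_j}\omega_a,\qquad \omega_a=\exp(-\Delta(t^a)/B).
$$

We may take $A=4\ln J+4/(B\rho^2)=O(lk)$. By Lemma 4, $Z_l=0$ after $O(lk)$ moves. Then (4) shows that $q_l\le J$ and that $(q_l,x_l)$ has the required properties. It remains to carry out a move in $O(B)$ steps.

Let $e$ and $w$ be selected. If $e\notin I$, put $q=q_{e-1}$ and $Y_j=Z_j$ for $j\in I$. If $I=\{e\}$, let $q$ be the least index $q\ge q_{e-1}$ such that $Y_e:=\sum_{a\le q}\omega_a\ge Z_e/2$. In both cases $q<q_e$.

Start from $x=x_{e-1}$, which is an $((e-1)B,t^q)$-point. Repeatedly call STEP for the next index, with

$$
z=\sum_{j\in I}w_j\sum_a\frac{\omega_a}{Y_j}\,z(t^a)=:\sum_a\mu_az(t^a).
$$

The inner sum runs over the nonzero terms of $Y_j$, and the $\omega_a$ are updated after each call. If $\xi\le t^q$, the call is a success: replace $x$ by $x^+$ and advance the index, as Lemma 1 permits. Stop after $B$ successes, or when $\sum_Iw_j\ln Y_j$ has fallen by at least $\ln2$.

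For $0\le d\le B$ we have $1-\exp(-d^2/B)\ge(d-\frac14)/(2B)$. By Lemma 2 and the inequality $-\ln s\ge1-s$, a failure lowers $\sum_I w_j\ln Y_j$ by at least

$$
\sum_a\mu_a\big(1-\exp(-d_a^2/B)\big)\ge\frac3{8B}.
$$

So there are at most $3B$ calls.

After $B$ successes, set $q_e=q$ and $x_e=x$. This is a copy if $q=q_{e-1}$. Otherwise $I=\{e\}$, and $Z_e$ is at least halved by the minimality of $q$, so it is a cut. The other stopping condition also gives a cut. This is immediate if $e\notin I$. If $I=\{e\}$, then $Z_e$ loses at least a quarter of its value, and $4\ln\frac43>1$. □

**Theorem 2.** *Suppose A1–A3 hold, $N\ge3$ and $2^{14}\le\Lambda\le\infty$. Then a deterministic method finds an $\varepsilon$-solution in $O(N\min\{\log N,\log\log\log\Lambda\}^\alpha)$ evaluations.*

**Proof.** By Theorem 1 we may assume $\Lambda<\infty$. We maintain $\bar x\in X$, $t\le f^*$ and $\delta$ such that $f(\bar x)\le t+\delta$ and $h(\bar x)\le\delta$. The call STEP$(0,1,0)$ with $\rho=1$ provides such a triple, with $\delta=6(p+1)$.

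By A3, $f^*\le t+(1+\Lambda)\delta$. Apply Lemma 5 with accuracy $\delta/4$ to

$$
t^a=t+2^{a-3}\delta,\qquad 1\le a\le J=\lceil\log_2(1+\Lambda)\rceil+4 .
$$

Replace $\bar x$ by $(\bar x+x)/2$. If $q\ge2$, also replace $t$ by $t^{q-1}=(t+t^q)/2$. By convexity, the invariant now holds with $3\delta/4$ in place of $\delta$.

Reaching $\delta\le\varepsilon$ takes $O(Nk^\alpha+l^2k^2\log N)$ evaluations, where $k=\Theta(\log\log\log\Lambda)$. If $l\le N^{1/3}$, this is $O(Nk^\alpha)$ and $k=O(\log N)$. Otherwise $k\ge\frac13\ln N$, and we use Algorithm B instead. □

## 4. Optimality

We now show that no randomized method improves on Theorem 2. As in [1,9,11], the hard function is a smoothed maximum of hidden pieces. As in [19], the pieces are hidden by random directions. The new elements are the arrangement of the pieces on a random tree and the way they are switched off.

We begin with the smoothing, which allows a different radius in each coordinate. Let $Z_1,\dots,Z_n$ be independent, with density $g(s)\propto\exp(-1/(s(1-s)))$ on $(0,1)$.

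**Lemma 6.** *Let $F:\mathbb R^n\to\mathbb R$ be convex and Lipschitz, and let $r_1,\dots,r_n>0$. Suppose $\sum_j(\partial_jF/r_j^p)^2\le1$ almost everywhere. Then $\tilde F(x)=\mathbb E\,F\big((x_j+r_jZ_j)_j\big)$ is smooth and convex, and $\|D^{p+1}\tilde F\|\le C_p$, where $C_p$ depends only on $p$.*

**Proof.** Only the bound needs proof. Let $\mathbf g$ be the density of $Z$, and put

$$
Y[v^1,\dots,v^p]=D^p\mathbf g(Z)[v^1,\dots,v^p]/\mathbf g(Z).
$$

For a unit vector $v$,

$$
Y[v,\dots,v]=\sum_{|a|=p}\frac{p!}{a!}\prod_j v_j^{a_j}\,\frac{g^{(a_j)}(Z_j)}{g(Z_j)} .
$$

Each quotient with $a_j\ge1$ has mean zero and finite variance. Group the terms by the support $E$ of the multi-index $a$. Different groups are orthogonal in $L^2$, and each has norm $O(\prod_{j\in E}|v_j|)$. Hence $\mathbb EY^2=O(\prod_j(1+v_j^2))=O(1)$. By polarization,

$$
\|Y[v^1,\dots,v^p]\|_{L^2}=O(\|v^1\|\cdots\|v^p\|).
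$$

Order the coordinates so that $r_1\le\dots\le r_n$. For a unit vector $v$, let $v^{(j)}$ be $v$ with its first $j-1$ entries set to zero. Telescoping gives

$$
D^{p+1}\tilde F[v]^{p+1}=\sum_jv_j\sum_{a=0}^pD^p\partial_j\tilde F\,[v^{(j)}]^a[v^{(j+1)}]^{p-a}.
$$

In each term, let $\partial_j$ act on $F$ and the other $p$ derivatives on the density. Those $p$ directions involve only radii of size at least $r_j$. So the sum is

$$
O\Big(\sum_j|v_j|\,r_j^{-p}\big(\mathbb E(\partial_jF)^2\big)^{1/2}\Big),
$$

which is $O(1)$ by the Cauchy–Schwarz inequality. Polarization gives the claim. □

**A random tree.** Fix integers $k\ge1$ and $B\ge2k^2$. Put $W=2^{k-1}B$, $K=2^k-1$ and $J=2^K$. The $K$ *nodes* are the intervals $\nu=(\nu^-,\nu^+]$ obtained from $(0,W]$ by repeated halving, down to length $B$. A node of *height* $i\in\{1,\dots,k\}$ has length $|\nu|=2^{i-1}B$. Its *sites* are the pairs $(\nu,e)$ with $e$ an integer and $\nu^-<e\le\nu^+-i^2$. We make the following independent choices.

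- The last site of each node is *marked*. Every other site of height $i$ is marked with probability $i^{-2}$.
- A node of height $i$ is a *shortcut* with probability $\gamma_i=1-(1-1/i)^6\le6/i$. Whether it is one is its *type*. All leaves are shortcuts.

A node is a *decoy* if a strict ancestor is a shortcut, and *genuine* otherwise. A node of height $i$ is genuine with probability $(i/k)^6$.

Traverse the tree depth first, from left to right, with a stack. On entering a node, push it. On leaving a shortcut, pop everything above it. Let $P(\nu)$ be the stack just after $\nu$ is pushed.

When $\nu$ is pushed, give it a *price* $\pi(\nu)$. This is the midpoint between the price of the previous top of the stack ($J$ if there is none) and the largest price popped so far ($0$ if there is none). By induction, prices decrease towards the top of the stack and exceed all popped prices, and the $s$th price is a multiple of $2^{K-s}$. Exactly the genuine nodes are never popped. Consequently:

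- **(P1)** $P(\nu)$ and its prices depend only on the types of nodes that end at or before $\nu^-$.
- **(P2)** If $\nu\in P(\nu')$, then $P(\nu)\subset P(\nu')$, and the other members of $P(\nu')$ start at or after $\nu^-$. This applies whenever $\nu$ is an ancestor of $\nu'$.
- **(P3)** The prices are distinct integers in $(0,J)$. Every genuine node has a higher price than every decoy. If $\nu$ is genuine, so are all members of $P(\nu)$.

**A search game.** A player explores the tree in rounds. There is a *front* $s$, initially $0$, and the game ends when $s=W$. A node is *open* if $\nu^-\le s<\nu^+$, so there is one open node of each height. In each round the player chooses $v\in\mathbb R^J_+$, which defines the affine functions

$$
\Psi_\nu(e)=e+\sum_{\mu\in P(\nu)}(e-\mu^-+B)\,v_{\pi(\mu)} . \tag{7}
$$

Their slopes are at least 1. To *expose* a site is to tell the player whether it is marked. The round has three stages.

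**(a)** The unexposed sites of open nodes are exposed in increasing order of the *key* $\Psi_\nu(e)+i^2$, where $i$ is the height, until a marked one is found. Ties are broken by a fixed rule. Let $a$ be the key of this marked site.

**(b)** All remaining sites of open nodes with $\Psi_\nu(e)\le a$ are exposed.

**(c)** The types of the open nodes whose last site is exposed are disclosed. If some of them are shortcuts, the front moves to the right end of the largest. Then all nodes with $\nu^+\le s$ have their types disclosed and their sites exposed.

At the start of a round, the last site of every open shortcut is unexposed. This includes the open leaf, so stage (a) terminates. By (P1), the course of the game depends only on disclosed data. Undisclosed marks and types therefore keep their original independent laws.

**Lemma 7.** *After stage (b), every unexposed site $(\nu',e)$ satisfies $\Psi_{\nu'}(e)\ge a$.*

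**Proof.** This is clear if $\nu'$ is open. Otherwise $\nu'$ starts after the front. Let $\nu$, of height $i$, be the largest open shortcut that ends at or before the start of $\nu'$. It exists because the open leaf qualifies. By maximality, $\nu$ is not popped before $\nu'$ is pushed. Then (P2) gives

$$
\Psi_{\nu'}(e)\ge\Psi_\nu(\nu^+)\ge\Psi_\nu(\nu^+-i^2)+i^2 .
$$

The right side is the key of a marked site that was unexposed at the start of the round. So it is at least $a$. □

**Lemma 8.** *For every player, possibly randomized, the game ends within $T$ rounds with probability at most $48\sqrt{kT/W}$.*

**Proof.** A site $(\nu,e)$ of height $i$ that is exposed in stage (a) or (b) scores

$$
\frac{(e-s)_+}{i^2|\nu|}\le i^{-2}.
$$

We first show that the expected score of a round is at most 8.

Each site examined in stage (a) is marked with conditional probability at least $i^{-2}$, and exactly one mark is found. So this stage scores at most 1 in expectation.

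For stage (b), let $\nu_i$ be the open node of height $i$, let $\lambda_i$ be the slope of $\Psi_{\nu_i}$, and put $e_i=\Psi_{\nu_i}^{-1}(a)$. Let $I$ be the set of heights with a positive score in this stage. The sites concerned satisfy $a-i^2\le\Psi_{\nu_i}(e)\le a$. So for $i\in I$ there are at most $i^2/\lambda_i+1$ of them, and $s<e_i\le\nu_i^+$. The stage scores at most

$$
\sum_{i\in I}\big(E_i+i^{-2}\big),\qquad E_i=\frac{e_i-s}{\lambda_i|\nu_i|}\le\frac1{\lambda_i}.
$$

Let $j<i$ be consecutive members of $I$. By (7) and (P2), $\lambda_j\ge\lambda_i$ and

$$
\lambda_j(e_i-e_j)=\Psi_{\nu_j}(e_i)-\Psi_{\nu_i}(e_i)\le2|\nu_i|(\lambda_j-\lambda_i).
$$

Since $0<e_j-s\le|\nu_j|\le|\nu_i|/2$, it follows that

$$
E_i\le2\Big(\frac1{\lambda_i}-\frac1{\lambda_j}\Big)+\frac{e_j-s}{2\lambda_i|\nu_j|}\le\frac52\Big(\frac1{\lambda_i}-\frac1{\lambda_j}\Big)+\frac12E_j .
$$

Sum these inequalities, using $E_i\le1/\lambda_i$ for the least member of $I$. We get $\sum E_i\le\frac52+\frac12\sum E_i$, so $\sum E_i\le5$. Stage (b) thus scores at most 7.

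Next we relate the score to the movement of the front. Suppose the last site of $\nu$ is exposed in stage (a) or (b) of one of the first $T$ rounds, with the front at $s$. Then put $d_\nu=\nu^+-s\ge B\ge2i^2$. Otherwise put $d_\nu=0$. The front never moves back, so the sites of $\nu$ have scored in total at least

$$
\frac{(d_\nu-i^2)_+^2}{2i^2|\nu|}\ge\frac{d_\nu^2}{8i^2|\nu|}.
$$

The front after $T$ rounds is at most the sum of $d_\nu$ over the shortcuts. The number $d_\nu$ is determined before the type of $\nu$ is disclosed, so the two are independent. Writing $i$ for the height of $\nu$, the expected front is at most

$$
\sum_\nu\gamma_i\,\mathbb Ed_\nu\le\Big(\mathbb E\sum_\nu\frac{d_\nu^2}{i^2|\nu|}\Big)^{1/2}\Big(\sum_\nu\gamma_i^2i^2|\nu|\Big)^{1/2}\le(64T)^{1/2}(36kW)^{1/2}.
$$

Markov's inequality completes the proof. □

**A random problem.** Put $U=16K^2$ and $M=4KU$. Given $\Lambda\ge2^{14}$ and large $N$, let $k\ge1$ be the largest integer such that

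$$
2^k\le N^{1/8},\qquad 4M^J\le\Lambda .
$$

Then $k=\Omega(\min\{\log N,\log\log\log\Lambda\})$. Put $B=\lfloor c_0Nk^{2-1/\beta}2^{1-k}\rfloor$, where the small constant $c_0=c_0(p)$ is fixed below. For large $N$ we have $B\ge2k^2$ and

$$
W/k=\Omega(Nk^\alpha). \tag{8}
$$

Let $\theta=\varepsilon/W$ and $\eta=1/(2C_p)$. Define $r_0$, and $r_i,G_i>0$ for $1\le i\le k$, by

$$
r_0=\frac1{20KUW},\qquad G_i=\eta r_i^{\,p},\qquad G_ir_i=\frac{\theta i^2}2 .
$$

The variable is $x=(x_0,u,y)$, and $X$ is the unit ball. Here $x_0\in\mathbb R$, $u\in\mathbb R^J$, and $y$ has a block of $d$ coordinates for each site. For each site $q$, let $y_q$ be a coordinate chosen uniformly and independently from its block.

Put $u^-=\max\{0,-u_1,\dots,-u_J\}$, and use $v_\pi=U(u_\pi+u^-)\ge0$ in (7). For a marked site $q=(\nu,e)$ of height $i$, define

$$
F_q(x)=\theta\big[6W+2KWUu^--\Psi_\nu(e)\big]-G_iy_q .
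$$

With $a_\mu=e-\mu^-+B\in[B,2W]$ and sums over $\mu\in P(\nu)$, this reads

$$
F_q(x)=\theta\Big[6W-e-U\sum a_\mu u_{\pi(\mu)}+U\Big(2KW-\sum a_\mu\Big)u^-\Big]-G_iy_q. \tag{9}
$$

Hence $F_q$ is convex, and it is $2\varepsilon KU$-Lipschitz in $u$ for the maximum norm.

Let $c$ be the smoothing of $F=\max_qF_q$ from Lemma 6. We use the radius $r_0$ for $x_0$ and $u$, and the radius $r_i$ in the blocks of height $i$. The perturbation of $u$ changes each $F_q$ by at most $\theta/10$. The perturbation of $y$ lowers $F_q$ by an amount in $[0,\theta i^2/2]$. The problem is

$$
\min_{x\in X}\ \varepsilon M^Jx_0\quad\text{s.t.}\quad c(x)\le0,\qquad \varepsilon(M^\pi u_\pi-M^Jx_0)\le0,\quad\pi=1,\dots,J. \tag{10}
$$

**Lemma 9.** *For small $c_0$ and large $N$, the following holds with probability at least $0.9$. Problem (10) satisfies A1–A3, and every $\varepsilon$-solution has $u_{\pi(\mu)}\le1/(KU)$ for all genuine $\mu$.*

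**Proof.** Since $\varepsilon=N^{-(3p+1)/2}$,

$$
2\varepsilon KU/r_0^p=O\big(k^{2p}N^{-(p+1)/8}\big),
$$

which is at most $\eta$ for large $N$. Almost everywhere, $\nabla F$ is the gradient of a single $F_q$. So the sum in Lemma 6 is at most $2\eta^2$, and A2 holds.

Let $\pi^*$ be the largest price of a decoy, or $0$ if there is none. Define $\bar x$ by

- $\bar x_0=M^{\pi^*-J}$;
- $\bar u_{\pi(\nu)}=1/(2K)$ for each decoy $\nu$;
- $\bar y_q=8\varepsilon/G_i$ for each marked site $q$ of a genuine node of height $i$.

All other coordinates are zero. Because $UB/(2K)\ge8W$, formula (9) gives $F_q(\bar x)\le-2\varepsilon$ for every $q$. Thus every constraint of (10) is at most $-\varepsilon/2$ at $\bar x$.

Both $|\bar x_0|$ and $\|\bar u\|$ are at most $\frac12$. The expected number of marks of height $i$ is at most $2W/i^2$. Using $2\beta<6$,

$$
\mathbb E\|\bar y\|^2\le\sum_{i=1}^k\Big(\frac ik\Big)^6\frac{2W}{i^2}\,\frac{64\varepsilon^2}{G_i^2}
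=O\Big(\Big(\frac WN\Big)^\beta\sum_{i=1}^k\Big(\frac ik\Big)^6i^{-2\beta}\Big)
=O\Big(\Big(\frac WN\Big)^\beta k^{1-2\beta}\Big)=O(c_0^\beta).
$$

Choose $c_0$ so that this is at most $1/40$. With probability at least $0.9$ we then have $\|\bar y\|\le\frac12$, so $\bar x\in X$ and A1 holds. Assume this event.

For $x\in X$, the convex combination of $x$ and $\bar x$ with weights proportional to $\varepsilon/2$ and $h(x)$ is feasible. Therefore

$$
f^*-f(x)\le\frac{2h(x)}\varepsilon\big(f(\bar x)-f^*\big)\le4M^Jh(x),
$$

which gives A3.

Finally, $f^*\le\varepsilon M^{\pi^*}$. So an $\varepsilon$-solution satisfies $M^\pi u_\pi\le M^{\pi^*}+2$. For $\pi>\pi^*$ this gives $u_\pi\le3/M\le1/(KU)$, and (P3) applies. □

**Theorem 3.** *For each $p\ge1$ there is $N_0$ such that the following holds for $N\ge N_0$ and $2^{14}\le\Lambda\le\infty$. Suppose a randomized method makes at most $T$ evaluations, at points of $X$. Suppose it returns an $\varepsilon$-solution with probability at least $2/3$ on every problem that satisfies A1–A3 with $X$ the unit ball, for all $n$ and $m$. Then*

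$$
T=\Omega\big(N\min\{\log N,\log\log\log\Lambda\}^\alpha\big).
$$

**Proof.** We use the method as a player in the game. For each evaluation point $x$, play one round with the vector $v$ determined by $x$. When a site $q$ is exposed, also disclose which coordinate is $y_q$. Answer the method with the derivatives of the smoothed maximum over the exposed marked sites only. The remaining functions in (10) are known. Call this the simulated run, and stop it if the game ends.

Call an evaluation point, or the output, *regular* if $G_i|y_q|\le\theta/10$ for every site $q$ that is unexposed when the point is chosen. Such a point is chosen independently of the coordinate $y_q$, and it has norm at most 1. So a given point and site violate this bound with probability at most $100G_i^2/(d\theta^2)$. For large $d$, all points of the simulated run are regular with probability at least $0.9$.

At a regular point the simulated answer is correct. Indeed, let $q^*$, of height $i$, be the marked site found in stage (a). Its $\Psi$-value is $a-i^2$. By Lemma 7, every marked site $q$ that remains unexposed has $\Psi$-value at least $a$. At every perturbed point used in the smoothing,

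$$
F_{q^*}-F_q\ge\theta\Big(i^2-\frac{i^2}2-\frac4{10}\Big)\ge\frac\theta{10}.
$$

Thus the unexposed sites do not affect $c$ in a neighbourhood of $x$. If all points are regular, the simulated run agrees with the true run until the game ends.

Suppose that all points are regular, that the game does not end, and that the event of Lemma 9 holds. The largest open shortcut is genuine, and its last site $q$ is unexposed. If the output $x$ were an $\varepsilon$-solution, then Lemma 9, (P3) and (9) would give $F_q(x)\ge3\varepsilon-\theta/10$. Since $W\ge2k^2$, this implies

$$
c(x)\ge3\varepsilon-\theta\Big(\frac15+\frac{k^2}2\Big)>\varepsilon ,
$$

a contradiction.

The probability that the event of Lemma 9 holds and the method succeeds is at least $0.9\cdot\frac23=0.6$. By the preceding argument and Lemma 8, it is at most $0.1+48\sqrt{kT/W}$. Hence $T\ge W/(96^2k)$, and (8) completes the proof. □

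**Remark 3.** For $p\ge2$ one constraint suffices. Drop $x_0$ and the linear constraints, and minimize the known quadratic $\varepsilon\sum_\pi M^{2\pi}u_\pi^2$, whose $p$th derivative is constant. Then $0\le f^*\le f(\bar x)\le\varepsilon M^{2\pi^*}$. So Lemma 9 holds with $4M^{2J}$ in place of $4M^J$, and the rest of the proof is unchanged. For $p=1$ this objective satisfies A2 if $2\varepsilon M^{2J}\le1$, which still allows $k$ of order $\log\log\log N$.

## 5. Comparison of results

Theorems 2 and 3 together prove (1). Table 1 lists the two orders used by SQP methods. Each entry is attained deterministically and cannot be improved by randomization.

**Table 1.** Optimal number of evaluations, up to constant factors, for $L=R=1$ and $\varepsilon\to0$.

| Known exact penalty parameter | $p=1$ | $p=2$ |
|---|---|---|
| Fixed $\Lambda\ge2^{14}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-2/7}$ |
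| $\Lambda=1/\varepsilon$ | $\varepsilon^{-1/2}(\log\log\log\frac1\varepsilon)^{1/2}$ | $\varepsilon^{-2/7}(\log\log\log\frac1\varepsilon)^{4/7}$ |
| None | $\varepsilon^{-1/2}(\log\frac1\varepsilon)^{1/2}$ | $\varepsilon^{-2/7}(\log\frac1\varepsilon)^{4/7}$ |

The extra factor disappears if $f^*$ is known. Take $l=\lceil N\rceil$, $b_l=\varepsilon/2$ and $t=f^*+\varepsilon/2$, and always step with $z=z(t)$. By Lemmas 1 and 2, each step advances the index or increases $\Delta(t)$ by at least one. So $l+\rho^{-2}=O(N)$ steps suffice.

Thus doing without a penalty parameter has an unbounded cost at every order of smoothness, but the cost grows very slowly. An extremely crude overestimate of the parameter removes almost all of it.

These conclusions concern convex problems and evaluation counts. The hard problems have very large dimension. Algorithm B needs $L$ and $R$, solves its convex subproblems exactly, and has not been tested numerically. It also stores all linearizations and a list of points resembling a filter. We do not know whether (1) can be attained with the bounded storage sought in [20].
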